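# A Short Convergence Proof for MT-DAO via Trajectory Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

MT-DAO (Iacob et al., 2025) is a distributed optimizer whose workers keep several momenta and average each state at its own frequency. The existing proof of its non-convex convergence rate expands every state in past gradients and then evaluates nested geometric sums. We show that these expansions are unnecessary. In the root-mean-square norm over time, workers and randomness, a one-step delay is non-expansive, and random averaging shrinks disagreement by an exact factor. Each recursion of the algorithm then becomes one scalar inequality with the unknown on both sides. Solving three such inequalities gives the constants of the original theorem. The resulting proof is self-contained and keeps the same assumptions, step size and rate.

## 1 Introduction

Local updates save communication, but they let workers drift apart. Momentum adds a second error, because the model lags behind the gradients it has received. MT-DAO [1] combines local updates with $N$ momenta, each with its own decay rate and synchronization frequency. Theorem 1 of [1] shows that both errors affect only the $\mathcal O(1/T)$ term of the rate.

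Most of the work in that proof lies in bounding the two errors at each time $t$ and then summing the bounds. The theorem, however, uses only their averages over time. This suggests a question:

> *Can the time-averaged errors be read off from the update rules without solving the recursions?*

They can. We keep the usual descent argument along a virtual iterate and replace the estimates that feed it.

> **Contributions:**
>
> 1. **Drift and Lag Without Unrolling.** Three scalar inequalities (Lemma 2) replace the two main lemmas of [1] and give the same constants $\beta_\omega$ and $\psi$.
> 2. **Fewer Ingredients.** The proof needs no auxiliary model for each momentum, no exchange of sums, no optimized Young parameter and no imported heterogeneity lemma.
> 3. **The Full Theorem.** Each term of our explicit bound is at most its counterpart in [1]. We also cover the short horizons that the original argument misses.

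## 2 MT-DAO in the Trajectory Norm

There are $M$ workers, and they minimize $f=\frac1M\sum_{m=1}^M f_m$ over $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm. A tuple $a=(a^m)_{m=1}^M$ of worker vectors has *mean* $\bar a=\frac1M\sum_m a^m$ and *disagreement* $\tilde a=(a^m-\bar a)_m$. A single vector is identified with the tuple of its $M$ copies.

### 2.1 The MT-DAO Method and Algorithm

The theorem concerns the probabilistic form of MT-DAO-SGDM [1, Algorithm 4]. Its parameters are decay rates $\beta_j\in[0,1)$, weights $\omega_j\ge0$ with $\sum_{j=1}^N\omega_j=1$, and synchronization probabilities $p_j\in[0,1]$ and $p_x\in(0,1]$. The choice $\beta_j=p_j=0$ gives the raw gradient, so quasi-hyperbolic updates are included.

For $c\in\{0,1\}$ let $\mathrm{Sync}_c(a)=\bar a+c\,\tilde a$. Thus $c=0$ averages the workers and $c=1$ does nothing. As in the analysis of [1], all workers start at a fixed point $x_0$ with $u^j_{-1}=0$. At step $t$, worker $m$ draws a stochastic gradient $g_t^m$ at $x_t^m$, and the tuples are updated by

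$$
\begin{aligned}
u_t^j&=\mathrm{Sync}_{c_t^j}\big(\beta_ju_{t-1}^j+(1-\beta_j)g_t\big),\qquad u_t=\textstyle\sum_j\omega_ju_t^j,\\
x_{t+1}&=\mathrm{Sync}_{c_t^x}\big(x_t-\eta u_t\big).
\end{aligned}\tag{1}
$$

The coins $c_t^j$ and $c_t^x$ equal $0$ with probabilities $p_j$ and $p_x$. Each coin is independent of everything drawn before it.

### 2.2 The Trajectory Norm

A *trajectory* is a sequence $a=(a_t)_{0\le t<T}$ of square-integrable random tuples. We use the inner product and norm

$$
\langle a,b\rangle=\frac1{TM}\sum_{t=0}^{T-1}\sum_{m=1}^M\mathbb E[a_t^m\cdot b_t^m],\qquad \|a\|^2=\langle a,a\rangle .
$$

The *delay* $S$ is defined by $(Sa)_0=0$ and $(Sa)_t=a_{t-1}$. We need three facts:

$$
\|Sa\|\le\|a\|,\qquad \|\bar a\|^2+\|\tilde a\|^2=\|a\|^2,\qquad \|ca\|^2=(1-p)\|a\|^2 .\tag{2}
$$

The first holds because the delay drops the last term of the sum. The second is the decomposition into mean and variance. The third holds whenever each coin $c_t$ is independent of $a_t$ and vanishes with probability $p$.

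## 3 Convergence Guarantees for MT-DAO

The assumptions are those of [1]. We spell out the independent sampling that is implicit there.

**Assumption 1 (Lower bound and smoothness).** Each $\nabla f_m$ is $L$-Lipschitz, and $f\ge f^*$ for some $f^*\in\mathbb R$.

**Assumption 2 (Noise).** Conditionally on the history before step $t$, the vectors $g_t^1,\dots,g_t^M$ are independent. Each $g_t^m$ has conditional mean $\nabla f_m(x_t^m)$ and conditional mean squared error at most $\sigma^2$.

**Assumption 3 (Heterogeneity).** There are $G,B\ge0$ such that $\frac1M\sum_m|\nabla f_m(y)|^2\le G^2+B^2|\nabla f(y)|^2$ for all $y$.

**Theorem 1** ([1, Theorem 1]). *Under Assumptions 1–3, put $\Delta=f(x_0)-f^*$ and*

$$
\beta_\omega=\sum_{j=1}^N\frac{\omega_j\beta_j}{1-\beta_j},\qquad
\psi=\frac{4(1-p_x)}{p_x^2}\sum_{j=1}^N\omega_j\frac{(1-\beta_j)(1-p_j)}{1-(1-p_j)\beta_j}.
$$

*Run (1) with $\eta=\min(\eta_0,1/\sqrt T)$, where $\eta_0\in(0,\infty]$ is given by*

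$$
1/\eta_0=4L\max\Big(\beta_\omega,\;6\sqrt{\psi\max(1,B^2-1)}\Big).
$$

*Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(\bar x_t)|^2\le\frac4{\sqrt T}\Big(\Delta+\frac{L\sigma^2}{2M}\Big)+\mathcal O\Big(\frac{1+\beta_\omega^2+\psi}{T}\Big).\tag{3}
$$

*The implied constant depends only on $L,\sigma,G,B$ and $\Delta$.*

The proof is in Appendix B. It shows that every step size with

$$
\eta L+2\eta^2L^2\beta_\omega^2\le\tfrac12,\qquad \eta^2L^2\psi\max(1,B^2)\le\tfrac18\tag{4}
$$

satisfies the explicit bound

$$
\|\nabla f(\bar x)\|^2+L^2\|\tilde x\|^2\le\frac{4\Delta}{\eta T}+\frac{2\eta L\sigma^2}{M}+\frac{4\eta^2L^2\beta_\omega^2\sigma^2}{M}+4\eta^2L^2\psi(\sigma^2+2G^2).\tag{5}
$$

Here $\|\nabla f(\bar x)\|^2$ is exactly the left side of (3). The conditions imposed in Step 4 of [1, Appendix D] imply (4). The bound obtained there has the same first three terms, and its last term is $8\eta^2L^2\psi(\sigma^2+3G^2)$.

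**Short horizons.** The first condition in (4) is also used in [1], where it is deduced from $\eta\le\eta_0$. That deduction fails when $\beta_\omega$ and $\psi$ are both small. For example, take $M=N=1$, $\beta_1=\sigma=0$, $p_x=1$, $x_0=1$ and $f(y)=Ly^2/2$ with $L=3\sqrt T$. Then $x_t=(-2)^t$. The left side of (3) is $3(4^T-1)$, while the leading term is $6$.

The failure can occur only for $T<8L^2$, so it does not affect (3) as an asymptotic statement. Lemma 3 covers these horizons with a constant exponential in $L^2$, which the example shows to be unavoidable.

## 4 Related Work

The closest analyses are those of MT-DAO [1] and its predecessor DES-LOC [2], which treats one momentum and introduces $\psi$. Earlier, Yu, Jin and Yang [3] analyzed one momentum synchronized together with the parameters. Our descent step follows this line of work, including the splitting of the inner product used in [1]. Virtual iterates belong to the perturbed-iterate method [4] and were used for stochastic momentum in [5]. The multi-momentum formula in our Step 1 is, up to normalization, that of Danilova [6], who treats a single deterministic worker. Recent analyses of generalized and hybrid momentum [7, 8] also concern a single worker, so drift does not arise there.

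Bounding the norm of a whole signal and then closing a feedback loop is the small-gain method of control theory [9]. Sequence norms have been used for deterministic gradient tracking by Xu et al. [10] and by Nedić, Olshevsky and Shi [11]. Our contribution is to apply this idea to (1), with the expectation inside the norm so that the coins act as contractions. We know of no earlier proof of Theorem 1 along these lines. The table shows what is removed.

| Quantity | Proof in [1] | This proof |
|---|---|---|
| Momentum lag | Lemma 2: unrolling, weighted Jensen inequality, exchange of sums | One triangle inequality |
| Worker drift | Lemma 3: two unrollings, convolution of geometric sequences, exchanges of sums, optimization of a Young parameter | Convexity and one triangle inequality |
| Gradient disagreement | Centering the noise, then Lemma 4, imported from [2] | $\lVert\tilde g\rVert\le\lVert g\rVert$, then the assumptions directly |

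## 5 Conclusion

The MT-DAO guarantee bounds a time average, and its proof is shortest when every quantity is averaged over time from the start. The constants $\beta_\omega$ and $\psi$ then come straight from the update rules: $\eta\beta_\omega$ bounds the gain from gradients to lag, and $\eta\sqrt\psi$ bounds the gain from gradients to drift. The restriction $\eta\le\eta_0$ makes both gains small enough to absorb.

# Appendix

## A Limitations

Like the original theorem, the result covers the SGDM variant with random synchronization and plain averaging. It does not address clipping, adaptive preconditioning or other outer optimizers. We do not claim that the $\mathcal O(1/T)$ term is optimal.

## B Convergence Analysis of MT-DAO-SGDM

**Auxiliary notation.** Put

$$
h_t^m=\nabla f_m(x_t^m),\qquad R=\|\nabla f(\bar x)\|,\qquad D=L\|\tilde x\|.
$$

The gradients grow at most linearly, so by induction on $t$ all variables in (1) are square-integrable. Hence every norm below is finite.

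By Assumption 2, the noise $g_t-h_t$ is conditionally centered and independent across workers. Therefore

$$
\|\bar g\|^2\le\|\bar h\|^2+\sigma^2/M,\qquad \|g\|^2\le\|h\|^2+\sigma^2.\tag{6}
$$

By smoothness, $h$ is within distance $D$ of the trajectory $(\nabla f_m(\bar x_t))_{t,m}$. That trajectory has mean $\nabla f(\bar x)$, and its squared norm is at most $G^2+B^2R^2$ by Assumption 3. So

$$
\|\bar h-\nabla f(\bar x)\|\le D,\qquad \|h\|^2\le2(D^2+G^2+B^2R^2).\tag{7}
$$

Steps 1–3 prove (5) for any $\eta>0$ satisfying (4). Step 4 inserts the step size of the theorem.

**Step 1 (virtual iterate).** For $0\le t\le T$ let

$$
z_t=\bar x_t-\eta\sum_j\frac{\omega_j\beta_j}{1-\beta_j}\,\bar u^j_{t-1}.
$$

Then $z_0=x_0$. Synchronization preserves means, so (1) gives

$$
z_{t+1}-z_t=-\eta\sum_j\omega_j\,\frac{\bar u_t^j-\beta_j\bar u_{t-1}^j}{1-\beta_j}=-\eta\bar g_t .
$$

By (2) and Lemma 2, $\|S\bar u^j\|\le\|\bar g\|$. Hence

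$$
\|z-\bar x\|\le\eta\beta_\omega\|\bar g\|.\tag{8}
$$

**Step 2 (descent).** Since $f$ is $L$-smooth,

$$
f(z_{t+1})\le f(z_t)-\eta\nabla f(z_t)\cdot\bar g_t+\tfrac12\eta^2L|\bar g_t|^2.
$$

The point $z_t$ is determined before $g_t$ is drawn, so in expectation $\bar h_t$ may replace $\bar g_t$ in the linear term. Summing over $t$ and using $f(z_T)\ge f^*$ gives

$$
2\langle\nabla f(z),\bar h\rangle\le\frac{2\Delta}{\eta T}+\eta L\|\bar g\|^2 .
$$

Combine this with (7), (8) and the inequality $2\langle a,b\rangle\le2\|a\|^2+\frac12\|b\|^2$:

$$
\begin{aligned}
R^2+\|\bar h\|^2&=\|\nabla f(\bar x)-\bar h\|^2+2\langle\nabla f(\bar x)-\nabla f(z),\bar h\rangle+2\langle\nabla f(z),\bar h\rangle\\
&\le D^2+\tfrac12\|\bar h\|^2+\frac{2\Delta}{\eta T}+\big(\eta L+2\eta^2L^2\beta_\omega^2\big)\|\bar g\|^2 .
\end{aligned}
$$

The last coefficient is at most $\frac12$ by (4). After applying (6), we can therefore cancel the terms in $\|\bar h\|^2$:

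$$
R^2\le D^2+\frac{2\Delta}{\eta T}+\big(\eta L+2\eta^2L^2\beta_\omega^2\big)\frac{\sigma^2}{M}.\tag{9}
$$

**Step 3 (absorbing the drift).** Lemma 2, followed by (6), (7) and the second condition in (4), gives

$$
D^2\le\eta^2L^2\psi\|g\|^2\le\eta^2L^2\psi(\sigma^2+2G^2)+\tfrac14(R^2+D^2).\tag{10}
$$

Add twice (10) to (9) and move $R^2$ and $D^2$ to the left, where they total $\frac12(R^2+D^2)$. Multiplying by $2$ gives (5).

**Step 4 (final).** Let $\eta=\min(\eta_0,1/\sqrt T)$. Since $\eta\le\eta_0$ and $\max(1,B^2)\le2\max(1,B^2-1)$,

$$
2\eta^2L^2\beta_\omega^2\le\tfrac18,\qquad \eta^2L^2\psi\max(1,B^2)\le\tfrac1{288}.
$$

If $\eta L\le\frac38$, then (4) holds. Inserting $\eta\le1/\sqrt T$ and $1/\eta\le\sqrt T+1/\eta_0$ into (5) gives

$$
R^2\le\frac4{\sqrt T}\Big(\Delta+\frac{L\sigma^2}{2M}\Big)+\frac4T\Big(\frac{\Delta}{\eta_0}+\frac{L^2\beta_\omega^2\sigma^2}{M}+L^2\psi(\sigma^2+2G^2)\Big).
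$$

This is (3), because $1/\eta_0=\mathcal O(\beta_\omega+\sqrt\psi)=\mathcal O(1+\beta_\omega^2+\psi)$.

If $\eta L>\frac38$, then $T<8L^2$ and $\eta LT\le L\sqrt T<3L^2$. Lemma 3 gives $R^2\le\gamma^2e^{6L^2}\le8L^2\gamma^2e^{6L^2}/T$, which again implies (3). ∎

### B.1 Key Lemmas

Both lemmas hold for every $\eta>0$.

**Lemma 2 (Gains).** *The iterates (1) satisfy $\|\bar u^j\|\le\|\bar g\|$ for every $j$, and $\|\tilde x\|^2\le\eta^2\psi\|g\|^2$.*

*Proof.* Split (1) into mean and disagreement. Since $u^j_{-1}=0$ and $\tilde x_0=0$, we get three identities between trajectories:

$$
\bar u^j=\beta_jS\bar u^j+(1-\beta_j)\bar g,\qquad
\tilde u^j=c^j\big(\beta_jS\tilde u^j+(1-\beta_j)\tilde g\big),\qquad
\tilde x=S\big(c^x(\tilde x-\eta\tilde u)\big).
$$

Each coin is independent of the tuple it multiplies, so (2) applies. Use the triangle inequality in the first and third identities, and convexity of $\|\cdot\|^2$ in the second:

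$$
\begin{aligned}
\|\bar u^j\|&\le\beta_j\|\bar u^j\|+(1-\beta_j)\|\bar g\|,\\
\|\tilde u^j\|^2&\le(1-p_j)\big(\beta_j\|\tilde u^j\|^2+(1-\beta_j)\|g\|^2\big),\\
\|\tilde x\|&\le\sqrt{1-p_x}\,\big(\|\tilde x\|+\eta\|\tilde u\|\big).
\end{aligned}
$$

Solve each inequality for its left side, using $1-\sqrt{1-p_x}\ge p_x/2$ in the third:

$$
\|\bar u^j\|\le\|\bar g\|,\qquad
\|\tilde u^j\|^2\le\frac{(1-\beta_j)(1-p_j)}{1-(1-p_j)\beta_j}\|g\|^2,\qquad
\|\tilde x\|^2\le\frac{4(1-p_x)}{p_x^2}\,\eta^2\|\tilde u\|^2 .
$$

Finally, $\|\tilde u\|^2\le\sum_j\omega_j\|\tilde u^j\|^2$ by convexity. ∎

The last lemma is needed only for the horizons $T<8L^2$.

**Lemma 3 (Short horizons).** *With $\gamma=\sigma+G+B\sqrt{2L\Delta}$, we have $R\le\gamma e^{\eta LT}$.*

*Proof.* For a random tuple put $|a|_*^2=\frac1M\sum_m\mathbb E|a^m|^2$, and let $r_t=\gamma+L|x_t-x_0|_*$. A gradient step of size $1/L$ from $x_0$ shows that $|\nabla f(x_0)|^2\le2L\Delta$. Comparing with the gradients at $x_0$ and using Assumptions 1–3, we see that $|g_t|_*$ and $|\nabla f(\bar x_t)|_*$ are both at most $r_t$.

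The map $\mathrm{Sync}_c$ is linear, fixes $x_0$ and does not increase $|\cdot|_*$. Thus (1) gives

$$
|u_t^j|_*\le\max\big(|u_{t-1}^j|_*,\,r_t\big),\qquad r_{t+1}\le r_t+\eta L\max_j|u_t^j|_* .
$$

By induction, $r_t$ and $|u_t^j|_*$ are at most $\gamma(1+\eta L)^t$, which is at most $\gamma e^{\eta LT}$ for $t<T$. ∎
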